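# The gap between device-independent and device-dependent conference key for pure states

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the largest factor by which distrust of the devices can reduce the conference key of a pure $N$-partite state. We consider independent and identically distributed attacks on devices that take one input per party in each use. Inputs may be chosen adaptively, and one use may measure many copies of the state jointly. In this setting the device-independent rate is always at least $1/(N-1)$ of the device-dependent rate, and this constant is optimal for every $N$. The states that approach it are locked GHZ states of large dimension. Their gap is absent in every bipartite cut and becomes an arbitrarily small fraction of the rate once any two parties merge. We also show that, for $N\ge3$, standard protocols with single-copy measurements guarantee no constant fraction.

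## I. Introduction

Conference key agreement supplies $N$ distant users with one common secret key. In its device-independent version (DI-CKA), the users rely only on the input-output statistics of their apparatus [1]. It is a basic question how much key they lose compared with the device-dependent version (DD-CKA), in which the apparatus is trusted.

For two parties, Christandl, Ferrara and Horodecki found mixed states with almost one bit of device-dependent key and negligible device-independent key [2]. They remarked that the gap may vanish for pure states, which can be self-tested [3]. Horodecki, Winczewski and Das developed upper bounds on DI-CKA and transferred the gap to $N$ parties by placing a bipartite example on an edge of a network [4]. Their gap is therefore already visible in a single cut. We ask whether the conference setting has a gap of its own, on pure states, and how large it can be.

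Let $K_{DD}$ be the device-dependent rate, and let $K^\infty_{DI}$ be the device-independent rate per copy when a device may measure many copies at once. The first main result is that every pure $N$-partite state satisfies

$$
\frac{K_{DD}(\psi)}{N-1}\le K^\infty_{DI}(\psi)\le K_{DD}(\psi). \tag{1}
$$

As in Ref. [4], the attacks are independent and identically distributed (i.i.d.), and each box accepts one input per use.

The second main result is that the constant in Eq. (1) is optimal:

$$
\sup_{\psi:\,K_{DD}(\psi)>0}\frac{K_{DD}(\psi)}{K^\infty_{DI}(\psi)}=N-1. \tag{2}
$$

The mechanism differs from that of Refs. [2,4], where the adversary substitutes a worse state. Here she does nothing. A trusted laboratory can measure part of its system, communicate, and then measure the rest, whereas a box answers only once. For our states this reduces the conference rate to what is achieved by combining $N-1$ pairwise keys. Merging any two parties restores almost the whole rate, so the bound by partitions of Ref. [4] does not detect the loss.

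The third main result concerns standard protocols, whose key-generating inputs are fixed, or are drawn in advance and broadcast. For $N\ge3$ we give pure states of local dimension $d$ on which these protocols, with single-copy measurements, yield $O(\log\log d)$ bits. Adaptive protocols yield at least $(1-o(1))\log d/(N-1)$ bits on the same states.

The closest earlier example is due to Salek and Winter [5]. They considered a three-party GHZ state whose local bases are selected by flags held by other parties. They argued that their omniscience protocols, which use values obtained before the first message, give at most $1+\frac12\log d$ where $\log d$ is attainable. Our states use the same idea of flags, but our converse covers every $N$ and all adaptive choices of inputs and of measurement order. By contrast, measuring first is optimal for networks of ordinary GHZ states [6].

Several of our tools are known. The lower bound combines entanglement of assistance [7,8], chained Bell inequalities [9], and the usual concatenation of pairwise keys (see, e.g., Ref. [10]). The upper bound uses a secrecy monotone [11] and locking by random bases [12]. The third result is in the spirit of Ref. [13].

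Section II fixes the definitions, and Section III proves Eq. (1). Section IV gives an upper bound for adaptive protocols, which Section V uses to prove Eq. (2). Section VI treats groupings of parties, and Section VII treats standard protocols. Section VIII lists open questions.

## II. Key rates of devices and states

In this section we specify the model. Logarithms are binary, and honest states are finite dimensional.

A device $(\rho,\mathcal M)$ consists of an $N$-partite state and, for each party, finitely many POVMs with finitely many outcomes. It defines a behavior $p(\mathbf a|\mathbf x)$. An *$\varepsilon$-realization* is any quantum device, possibly of infinite dimension, whose behavior is within $\varepsilon$ of $p$ in $\ell_1$ distance for every $\mathbf x$. Eve holds a purifying system $E$.

A protocol acts on $m$ independent copies of a realization in finitely many steps. In each step a prescribed party broadcasts a message or queries at most one of its unused boxes. The message, the box and the input may depend on that party's private randomness, its earlier outputs and the public transcript.

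**Definition 1** (cf. [2,4]). A rate $R$ is achievable if, for every sufficiently small $\varepsilon>0$ and all large $m$, some protocol outputs $\lfloor mR\rfloor$-bit keys that are $\varepsilon$-close in trace distance to an ideal conference key for every $\varepsilon$-realization. The ideal key is uniform, common to all parties, and independent of Eve and the transcript. Let $K_{DI}(\rho)$ be the supremum of achievable rates over all $\mathcal M$, and put

$$
K^\infty_{DI}(\rho):=\sup_n\tfrac1nK_{DI}(\rho^{\otimes n}).
$$

The rate $K_{DD}$ allows arbitrary trusted local operations and public communication. Merging parties cannot decrease it, and for a bipartite pure state it equals the entanglement entropy [14]. Hence, for pure $\psi$,

$$
K_{DI}(\psi)\le K^\infty_{DI}(\psi)\le K_{DD}(\psi)\le E_{\min}(\psi):=\min_{\emptyset\ne J\subsetneq[N]}S(\psi_J). \tag{3}
$$

**Remark 1.** Our upper bounds use only the honest realization, so they also hold when security against general attacks is required. Our lower bounds are proved for i.i.d. attacks.

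We call an $\ell$-bit string $A$ *$\delta$-secret given $C$* if $\frac12\|\rho_{ACE}-2^{-\ell}\mathbb 1\otimes\rho_{CE}\|_1\le\delta$.

**Observation 1.** Let $\delta\le\frac12$. Suppose that, in every $\varepsilon$-realization, one use of the device gives Alice an $\ell$-bit string that is $\delta$-secret given the public data $C$. Suppose also that each of some recipients obtains a guess that is wrong with probability at most $\delta$. Then Alice and these recipients can agree on a key at rate $(1-3\delta)\ell-3$.

*Proof.* By Eq. (A1), $S(A|CE)\ge(1-2\delta)\ell-1.4$. Alice broadcasts a two-universal hash of her strings at a rate slightly above $\delta\ell+1$, and each recipient decodes by searching a Hamming ball around its guess. Privacy amplification gives the difference of these rates. The protocol depends only on $\ell$ and $\delta$. The error terms in the asymptotic equipartition property do not depend on $E$ [15], so it works for all realizations at once. ∎

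## III. Lower bound on the DI-CKA rate of pure states

In this section we localize entanglement between two parties and certify it by a Bell test whose robustness does not depend on the dimension. Let $\Phi_\ell$ be the maximally entangled state of $\ell$ qubit pairs.

**Definition 2.** In an *$(\ell,\eta)$-localization* between Alice and Bob, each remaining party performs one measurement and announces its outcome. Measurements may depend on earlier announcements. Alice and Bob then apply local channels depending on the list $c$ of outcomes. Their output, averaged over $c$, must be within trace distance $\eta$ of $\Phi_\ell$.

**Lemma 1.** Let $0<\eta\le1$, and let a device contain the measurements of an $(\ell,\eta)$-localization. For each $c$, let $x(c)$ be an input of Alice that applies her channel and reads the computational basis. One can add finitely many inputs so that, for small $\varepsilon$, the output $A$ of $x(C)$ is $6\sqrt\eta$-secret given $C$ in every $\varepsilon$-realization.

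*Proof.* Choose an even $L$ with $\eta^{-1/2}\le L\le3\eta^{-1/2}$. For $y\in\mathbb F_2^\ell$, let $X_y|a\rangle=|a+y\rangle$, and consider the bases

$$
\{e^{i\pi rX_y/(2L)}|a\rangle\}_a,\qquad r=0,\dots,L.
$$

For $0<r<L$, add an input $(c,y,r)$ with output $Y_r$. For even $r$ it belongs to Alice, who applies her channel and measures in the $r$th basis. For odd $r$ it belongs to Bob, who applies his channel and measures in the conjugate basis. The bases $r=0$ and $r=L$ are the computational basis up to labels and phases. We use $x(c)$ for both, setting $Y_0=A$ and $Y_L=A+y$.

On $\Phi_\ell$, consecutive outputs differ with probability at most $\sin^2(\pi/2L)$. Thus in every $\varepsilon$-realization, with inputs matched to the announced $c$,

$$
\sum_{r=0}^{L-1}\Pr[Y_r\ne Y_{r+1}]\le\frac{\pi^2}{4L}+L\eta+O(\varepsilon)\le6\sqrt\eta .
$$

By no-signaling, $\rho_{Y_rCE}$ does not depend on the partner's input. Since $Y_r$ and $Y_{r+1}$ can be obtained in the same run, the trace distance between $\rho_{Y_rCE}$ and $\rho_{Y_{r+1}CE}$ is at most $\Pr[Y_r\ne Y_{r+1}]$. So shifting $A$ by $y$ moves $\rho_{ACE}$ by at most $6\sqrt\eta$. Averaging over $y$ proves the claim. ∎

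**Corollary 1.** If $\rho$ admits $(\ell,\eta)$-localizations between party 1 and every other party, with $0<\eta\le1/144$, then

$$
K_{DI}(\rho)\ge\frac{(1-18\sqrt\eta)\ell-3}{N-1}.
$$

*Proof.* Include the inputs for all $N-1$ pairs in one device, together with each partner's computational-basis readout. Divide the uses equally among the pairs. Lemma 1 and Observation 1 give a key for each pair. Party 1 then broadcasts the XOR of the first key with each of the others. ∎

The next lemma is the achievability of the min-cut entanglement of assistance [7,8]. We include a proof because we need each helper to measure only once.

**Lemma 2.** For a pure state $\psi$, any two parties, any $\eta>0$ and all large $n$, the state $\psi^{\otimes n}$ admits an $(\ell,\eta)$-localization with $\ell\ge n(E_{\min}(\psi)-\eta)$.

*Proof.* Consider a finite, publicly labeled ensemble of pure states of the parties that have not yet measured. Let $f(J)$ be the average entropy of a subset $J$, and let $h$ be a helper. We claim that $h$ can measure $k$ copies so that the new ensemble satisfies

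$$
f'(J)\ge k\mu_J-o(k),\qquad \mu_J:=\min\{f(J),f(J\cup\{h\})\}, \tag{4}
$$

for every subset $J$ of the remaining parties.

Let $d_h$ be the dimension of the helper's $k$ systems. She uses the POVM $\{w_cd_h|c\rangle\langle c|\}$ of a finite weighted 2-design, so that

$$
\sum_cw_c(d_h|c\rangle\langle c|)^{\otimes2}=\tfrac{d_h}{d_h+1}(\mathbb 1+\mathrm{SWAP}).
$$

Fix $J$, and let $J'$ consist of the other remaining parties. By purity, $f(J')=f(J\cup\{h\})$. Project the $k$-copy state onto the conditionally typical subspaces of $J$ and $J'$, and normalize. With probability $1-o(1)$ over the labels, this changes the state by $o(1)$ and gives a vector $\Psi$ with $\|\Psi_J\|,\|\Psi_{J'}\|\le2^{-k\mu_J+o(k)}$.

Put $\tau_c=d_h\operatorname{Tr}_{J'}\langle c|\Psi\rangle\langle\Psi|c\rangle$ and $r_c=\operatorname{Tr}\tau_c$. The outcome $c$ has probability $w_cr_c$, and the design identity gives

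$$
\sum_cw_c\operatorname{Tr}\tau_c^2\le\operatorname{Tr}\Psi_J^2+\operatorname{Tr}\Psi_{J'}^2\le2^{-k\mu_J+o(k)}.
$$

Using $S(\sigma)\ge-\log\operatorname{Tr}\sigma^2$, then $\sum_cw_cr_c\log r_c\ge0$ and Jensen's inequality, we get

$$
\sum_cw_cr_cS(\tau_c/r_c)\ge\sum_cw_cr_c\log\frac{r_c^2}{\operatorname{Tr}\tau_c^2}\ge-\log\sum_cw_c\operatorname{Tr}\tau_c^2 .
$$

Removing the projections costs $o(k)$ by Eq. (A1). The POVM does not depend on $J$, so Eq. (4) follows.

Apply Eq. (4) to the helpers in turn, with nested blocks. Each helper's total action is one product measurement. Alice and Bob are left with known pure states whose average entanglement per copy of $\psi$ is at least $E_{\min}(\psi)-\eta/2$. Entanglement concentration on many copies of this ensemble needs no communication [16] and completes the localization. ∎

**Theorem 1.** Every pure $N$-partite state satisfies

$$
K^\infty_{DI}(\psi)\ge\frac{E_{\min}(\psi)}{N-1}\ge\frac{K_{DD}(\psi)}{N-1}.
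$$

In particular, $K^\infty_{DI}=K_{DD}$ in every bipartite cut of a pure state.

*Proof.* Apply Corollary 1 to the localizations of Lemma 2 and divide by $n$. Let $n\to\infty$ and then $\eta\to0$, and use Eq. (3). ∎

## IV. Upper bound for adaptive protocols

In this section we reduce an arbitrary protocol to a test on one use of the device, in which one party is never measured.

Let all local dimensions equal $d_A$, and put $u(M)=\operatorname{Tr}M/d_A$ for an effect $M$. A *probe* is a deterministic rule that measures $N-1$ distinct parties in succession. It chooses the next party and its POVM from the outcomes obtained so far. For an outcome sequence $\mathbf a$ with effects $M_1,\dots,M_{N-1}$, let $p(\mathbf a)$ be the Born probability and let $u(\mathbf a)=\prod_ku(M_k)$. Both are probability distributions. Define

$$
\Delta(\psi):=\sup_{\text{probes}}D(p\|u),
$$

where $D$ is the relative entropy.

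**Proposition 1.** For every such pure state,

$$
K_{DI}(\psi)\le\frac{\log d_A+\Delta(\psi)}{N-1}.
$$

*Proof.* Run a protocol on $m$ honest devices. By appending steps we may assume that every box is eventually queried. Let $V_i$ be the private randomness and outputs of party $i$, let $V=V_1\dots V_N$, and let $W$ be the transcript. We follow the quantity [4,11]

$$
I:=I(V_1:\dots:V_N|W)=\sum_iH(V_i|W)-H(V|W),
$$

which is initially zero.

A message $B$ from party $i$ is a function of $(V_i,W)$. It changes $I$ by $-\sum_{j\ne i}I(B:V_j|W)\le0$.

A query by party $i$, with output $a$ and effect $M_a$, changes $I$ by

$$
H(a|V_iW)-H(a|VW)\le\mathbb E\log\frac{\Pr[a|VW]}{u(M_a)}. \tag{5}
$$

The inequality holds because $a\mapsto u(M_a)$ is a distribution determined by $(V_i,W)$. The devices are independent, so $\Pr[a|VW]$ is the Born probability conditioned on the earlier queries to the same device.

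Sum Eq. (5) over all steps and group the terms by device. The last query to a device contributes at most $\log d_A$, since $\Pr[a|VW]\le\operatorname{Tr}M_a$.

To treat the other $N-1$ queries, generate all outputs from their conditional Born probabilities using independent random numbers. Fix the private randomness and the numbers that drive all other devices. Each of the first $N-1$ queries to the chosen device is then determined by that device's earlier outputs. These queries form a probe and contribute at most $\Delta(\psi)$. Hence at the end $I\le m(\log d_A+\Delta(\psi))$.

Computing the keys locally does not increase $I$. If they have $\ell$ bits and are $\varepsilon$-close to ideal, Eq. (A1) gives $I\ge(N-1)\ell-O(N\varepsilon\ell)-O(N)$. Divide by $m$, and let $m\to\infty$ and then $\varepsilon\to0$. ∎

## V. Gap between DI-CKA and DD-CKA for pure states

In this section we construct states that contain a GHZ state but for which $\Delta$ is small on every tensor power.

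Fix $N\ge3$ and $0<\gamma\le\frac12$. Let $d$ be a power of two and let $q=\lceil d^\gamma\rceil$. Given unitaries $U_t$ on $\mathbb C^d$, $t\in\mathbb Z_q$, write

$$
z=(t,i),\qquad|\phi_z\rangle=U_t|i\rangle,\qquad\Pi_t=\sum_{i=1}^d|\phi_{t,i}\rangle\langle\phi_{t,i}|^{\otimes2}.
$$

The symbol $\mathbb E_z$ denotes the uniform average. The following lemma is proved in Appendix B.

**Lemma 3.** There is a universal constant $C_0\ge1$ such that, for all large $d$, the unitaries can be chosen to satisfy:

(a) $\mathbb E_z(d|\langle b|\phi_z\rangle|^2)^{1+\gamma}\le C_0$ for every unit vector $b$;

(b) $\|\sum_t\Pi_t\|\le5$;

(c) $\frac1{qd}\sum_{t\ne t'}\operatorname{Tr}\Pi_t\Pi_{t'}\le8q/d$.

Each party holds a $q$-dimensional flag and a $d$-dimensional data system. With $|\Gamma_t\rangle=d^{-1/2}\sum_i|\phi_{t,i}\rangle^{\otimes N}$, define

$$
|\psi_d\rangle:=q^{-N/2}\sum_{k_1,\dots,k_N\in\mathbb Z_q}|k_1\dots k_N\rangle\otimes|\Gamma_{k_1+\dots+k_N}\rangle. \tag{6}
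$$

Thus the basis of the GHZ state is secret-shared among all $N$ parties.

**Proposition 2.** There is a constant $c(N,\gamma)$ such that, for every $n$,

$$
\tfrac1n\Delta(\psi_d^{\otimes n})\le N\log q+4\gamma(N-1)\log d+c(N,\gamma).
$$

*Proof.* Put $Q=q^n$. From now on $z=(t,i)$ is a string of $n$ labels and $\phi_z$ is the corresponding product vector. We first record three estimates. For all coefficients $\alpha_z$ and all unit vectors $b\in(\mathbb C^d)^{\otimes n}$,

$$
\Big\|\sum_z\alpha_z\phi_z\Big\|^2\le Q\sum_z|\alpha_z|^2,\qquad
\Big\|\sum_z\alpha_z\phi_z^{\otimes2}\Big\|^2\le5^n\sum_z|\alpha_z|^2, \tag{7}
$$

$$
\mathbb E_z(d^n|\langle b|\phi_z\rangle|^2)^{1+\gamma}\le C_0^n. \tag{8}
$$

The first follows from $\sum_z|\phi_z\rangle\langle\phi_z|=Q\mathbb 1$, and the second from Lemma 3(b). For Eq. (8), convexity extends Lemma 3(a) to

$$
\mathbb E_z(d\langle\phi_z|\sigma|\phi_z\rangle)^{1+\gamma}\le C_0(\operatorname{Tr}\sigma)^{1+\gamma}
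$$

for every $\sigma\ge0$ on $\mathbb C^d$. Apply this to one tensor factor at a time, with the other labels fixed (cf. [17]).

*Removing the flags.* After a Fourier transform of every flag, with $\omega=e^{2\pi i/q}$,

$$
|\psi_d\rangle^{\otimes n}=Q^{-1/2}\sum_{s\in\mathbb Z_q^n}|s\rangle^{\otimes N}|\chi_s\rangle,\qquad
|\chi_s\rangle=(qd)^{-n/2}\sum_z\omega^{s\cdot t}|\phi_z\rangle^{\otimes N}.
$$

In particular $\sum_s\|\chi_s\|^2=Q$. The vectors $\chi_s$ are symmetric, so we may list the parties in the order in which they are measured.

Fix a probe, and write $M^s=\langle s|M|s\rangle$ for the effect that $M$ induces on the data. One flag is never measured, so $p(\mathbf a)=\sum_s\mathsf P(s,\mathbf a)$, where

$$
\mathsf P(s,\mathbf a)=Q^{-1}\langle\chi_s|M_1^s\otimes\dots\otimes M_{N-1}^s\otimes\mathbb 1|\chi_s\rangle .
$$

Define the distribution $\mathsf U(s,\mathbf a)=Q^{-1}\prod_k(\operatorname{Tr}M_k^s/d^n)$. Since $\operatorname{Tr}M^s\le\operatorname{Tr}M$, we have $\sum_s\mathsf U(s,\mathbf a)\le Q^{N-1}u(\mathbf a)$. Data processing gives

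$$
D(p\|u)\le D(\mathsf P\|\mathsf U)+(N-1)\log Q. \tag{9}
$$

Splitting each $M^s$ into rank-one effects can only increase $D(\mathsf P\|\mathsf U)$, so we do this. The outcomes then specify unit vectors $b_1,\dots,b_{N-1}$, and completeness of the POVMs reads

$$
\mathbb E_{\mathsf U}\big[d^n|b_k\rangle\langle b_k|\ \big|\ s,\text{ earlier outcomes}\big]=\mathbb 1. \tag{10}
$$

Put $f_k(z)=d^{n/2}\langle b_k|\phi_z\rangle$, $F_k=|f_k|^2$ and $G_k=F_1\cdots F_k$, with $G_0=1$. Note that $\mathbb E_zF_k=1$ for every $b_k$. The likelihood ratio $\Lambda=\mathsf P/\mathsf U$ equals $\|Y(v)\|^2$, where

$$
Y(v)=(qd)^{-n/2}\sum_zv(z)f_{N-1}(z)|\phi_z\rangle,\qquad v(z)=\omega^{s\cdot t}\prod_{k\le N-2}f_k(z).
$$

*The first $N-2$ parties.* Let $\kappa=\log(5NC_0/\gamma)$ and

$$
\lambda_k=n\kappa\big[(1+1/\gamma)^k-1\big],\qquad
\theta_k=\mathbb E_{\mathsf U}\mathbb E_z\big[G_k\mathbf 1\{G_k>2^{\lambda_k}\}\big].
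$$

Then $\theta_0=0$, and $\nu_k:=\lambda_k-\lambda_{k-1}=(\lambda_{k-1}+n\kappa)/\gamma$.

Split $\theta_k$ according to whether $G_{k-1}>2^{\lambda_{k-1}}$. By Eq. (10), the part where this holds is at most $\theta_{k-1}$. In the other part we must have $F_k>2^{\nu_k}$, and Eq. (8) gives $\mathbb E_z[F_k\mathbf 1\{F_k>2^{\nu_k}\}]\le2^{-\gamma\nu_k}C_0^n$ for every $b_k$. Hence

$$
\theta_k\le\theta_{k-1}+2^{\lambda_{k-1}-\gamma\nu_k}C_0^n=\theta_{k-1}+\Big(\frac{\gamma}{5N}\Big)^n .
$$

It follows that $5^n\theta_{N-2}\le\gamma$.

*The next party.* Let $\lambda=\lambda_{N-2}$. Write $v=v_0+v_1$, where $v_0$ is the restriction of $v$ to $\{z:G_{N-2}(z)\le2^\lambda\}$. The first bound in Eq. (7) gives

$$
\|Y(v_0)\|^2\le Q2^\lambda\,\mathbb E_zF_{N-1}=Q2^\lambda .
$$

The function $v_1$ does not depend on $b_{N-1}$. So Eq. (10) and the second bound in Eq. (7) give

$$
\mathbb E_{\mathsf U}\|Y(v_1)\|^2=\mathbb E_{\mathsf U}\Big\|(qd)^{-n/2}\sum_zv_1(z)\phi_z^{\otimes2}\Big\|^2\le5^n\theta_{N-2}\le\gamma .
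$$

Now $\Lambda\le2\|Y(v_0)\|^2+2\|Y(v_1)\|^2$, so $\Lambda>4Q2^\lambda$ implies $\Lambda\le4\|Y(v_1)\|^2$. Therefore

$$
\mathsf P[\Lambda>4Q2^\lambda]=\mathbb E_{\mathsf U}\big[\Lambda\mathbf 1\{\Lambda>4Q2^\lambda\}\big]\le4\gamma .
$$

We always have $\Lambda\le d^{n(N-1)}\|\chi_s\|^2\le Qd^{n(N-1)}$. Consequently

$$
D(\mathsf P\|\mathsf U)=\mathbb E_{\mathsf P}\log\Lambda\le2+\log Q+\lambda+4\gamma(N-1)n\log d .
$$

Since $\lambda/n$ depends only on $N$ and $\gamma$, Eq. (9) completes the proof. ∎

We can now prove the second main result.

**Theorem 2.** For $N\ge3$ and $0<\gamma\le\frac12$ there is a constant $C(N,\gamma)$ such that, for every large power of two $d$,

$$
K_{DD}(\psi_d)\ge\log d,\qquad
K^\infty_{DI}(\psi_d)\le\Big(\frac1{N-1}+6\gamma\Big)\log d+C(N,\gamma).
$$

Hence Eq. (2) holds for every $N\ge2$.

*Proof.* Trusted parties measure and announce their flags, compute $t=\sum_jk_j$, and apply $U_t^\dagger$. They then share a $d$-dimensional GHZ state, which gives $\log d$ key bits.

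For the upper bound, apply Proposition 1 to $\psi_d^{\otimes n}$, with $d_A=(qd)^n$. By Proposition 2,

$$
\tfrac1nK_{DI}(\psi_d^{\otimes n})\le\frac{\log d+(N+1)\log q+c(N,\gamma)}{N-1}+4\gamma\log d .
$$

Now use $\log q\le\gamma\log d+1$ and $(N+1)/(N-1)\le2$.

Letting $d\to\infty$ and then $\gamma\to0$ shows that the supremum in Eq. (2) is at least $N-1$. Theorem 1 gives the reverse inequality and the case $N=2$. ∎

## VI. The gap versus groupings of the parties

Proposition 3 of Ref. [4] bounds the DI-CKA rate by its values on nontrivial partitions, that is, groupings into at least two and at most $N-1$ blocks. In this section we show that all these values are close to $\log d$ for $\psi_d$. Each block is treated as one party with one untrusted box.

**Theorem 3.** For large $d$ and every nontrivial partition $\mathcal P$, the grouped state $\psi_d^{\mathcal P}$ satisfies

$$
\log d-4\le K^\infty_{DI}(\psi_d^{\mathcal P})\le K_{DD}(\psi_d^{\mathcal P})\le(1+2\gamma)\log d+2 .
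$$

*Proof.* The Fourier form of $\psi_d$ is a sum of $q^2d$ product vectors, so Eq. (3) gives the last inequality. For two blocks, the first inequality follows from Theorem 1 and $K_{DD}\ge\log d$. Suppose there are at least three blocks. Choose a block $H$ with at least two members, and call two other blocks Alice and Bob.

Discarding the flags leaves $\Gamma_t$ with $t$ uniform, and any two data systems are then in the state $\Pi_t/d$. Put $\beta=8q/d$. Block $H$ applies the square-root measurement $\{O_t\}$ of the projectors $\Pi_t$ to two of its systems, with Kraus operators $\sqrt{O_t}$ and outcome $T$. The Hayashi–Nagaoka inequality [17] states that

$$
\mathbb 1-O_t\le2(\mathbb 1-\Pi_t)+4\sum_{t'\ne t}\Pi_{t'} .
$$

By Lemma 3(c), $\Pr[T\ne t]\le4\beta$. Also $\langle\Gamma_t|\sqrt{O_t}|\Gamma_t\rangle\ge\langle\Gamma_t|O_t|\Gamma_t\rangle$. So, averaged over $t$, the outcome and state are within trace distance $\eta:=\sqrt{8\beta}$ of $|t\rangle\otimes|\Gamma_t\rangle$.

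Given $T$, each block can apply $U_T^\dagger$ to its systems, subtract its first system from the others, and discard those. Up to error $\eta$, the blocks then share a GHZ state.

Give $H$ two inputs, both of which find and output $T$. The *key input* also reads its GHZ share in the computational basis, and the *test input* reads it in the Fourier basis. Every other block has the same two readouts for each possible value of $T$.

Fourier readouts by all blocks except Alice and Bob, followed by a phase correction by Bob, form a $(\log d,\eta)$-localization. In it Alice's input $x(c)$ depends only on $T$. After adding the inputs of Lemma 1, her output $A$ is $6\sqrt\eta$-secret given $T$ whenever $H$ uses its test input.

An untrusted box could produce $T$ differently on its key input, so we compare the two cases. Let $A_t$ and $B_t$ be Alice's and Bob's computational readouts for the label $t$. Define

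$$
\xi=\sum_{a,t}|a,t\rangle\langle a,t|\otimes\rho_E[A_t=B_t=a],
$$

where $\rho_E[\cdot]$ is Eve's subnormalized state on the indicated event. This operator does not depend on the input of $H$. For either input, $\rho_{ATE}$ has the same form with the events $\{T=t,\,A_t=a\}$. Hence $\|\rho_{ATE}-\xi\|_1$ is at most

$$
\sum_t\Pr[\text{exactly one of }T=t,\ A_t=B_t]=1+\sum_t\Pr[A_t=B_t]-2\Pr[A_T=B_T].
$$

In the honest device, $\sum_t\Pr[A_t=B_t]=\frac1{qd}\sum_{t,t'}\operatorname{Tr}\Pi_t\Pi_{t'}\le1+\beta$ and $\Pr[A_T=B_T]\ge1-\eta$. In any $\varepsilon$-realization the expression is therefore at most $\beta+2\eta+O(\varepsilon)\le4\eta$.

The two versions of $\rho_{ATE}$ are thus within trace distance $4\eta$. With the key input, $A$ is $\delta$-secret given $T$ for $\delta=6\sqrt\eta+8\eta$. Each block's readout differs from $A$ with probability at most $\eta+O(\varepsilon)\le\delta$. Since $\delta=O(d^{-1/8})$, Observation 1 gives a rate of at least $\log d-4$ for large $d$. ∎

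## VII. Standard protocols and the reduced c-squashed entanglement

The protocol of Theorem 1 chooses inputs after other parties have announced outputs. In this section we show that this freedom can change the single-copy rate by an unbounded factor.

Call a protocol *standard* if it generates the key from one fixed tuple of inputs, or from inputs drawn from a fixed distribution and broadcast. Theorem 2 and Proposition 2 of Ref. [4] bound the rates of such protocols by the reduced c-squashed entanglement $E^c_{sq,dev}$. Evaluating that quantity on the honest realization of a pure state gives

$$
E^c_{sq,dev}\le\frac1{N-1}\sup I(a_1:\dots:a_N), \tag{11}
$$

where $a_1,\dots,a_N$ are the outcomes of local POVMs on one copy, and the supremum is over these POVMs.

**Theorem 4.** For fixed $N\ge3$ and all large $d$, there is a pure state $\psi$ on $(\mathbb C^d)^{\otimes N}$ such that every device $(\psi,\mathcal M)$ has $E^c_{sq,dev}=O(\log\log d)$, while

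$$
K_{DD}(\psi)\ge K_{DI}(\psi)\ge(1-o(1))\frac{\log d}{N-1}.
$$

*Proof.* Let $\psi=g/\|g\|$, where $g$ has independent standard complex Gaussian entries. We write $C_N$ for constants depending only on $N$. With probability $1-o(1)$ we have $\|g\|^2\ge d^N/2$ and

$$
\|(R_1\otimes\dots\otimes R_N)g\|_{\ell_3}\le C_Nd^{N/3}\prod_j\|R_j\| \tag{12}
$$

for all $d\times d$ matrices $R_j$.

To see Eq. (12), first fix contractions $R_j$. The left side has mean at most $2d^{N/3}$ and is 1-Lipschitz in $g$. The contractions have a $1/(2N)$-net of size at most $(1+4N)^{2d^2}$. Gaussian concentration, with deviation $C_Nd\le C_Nd^{N/3}$, covers all $N$-tuples from the net. Multilinearity extends the bound to all contractions at the cost of a factor of two.

Now take any local POVMs. Refining them only increases $I(a_1:\dots:a_N)$, so let their effects be $dw|b\rangle\langle b|$ with unit vectors $b$. Let $u$ be the product of the weight distributions $w$, let $p$ be the Born distribution, and let $\Lambda=p/u$.

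We subsample the POVMs (cf. [18]). For each party $j$, draw $d$ vectors independently from its weights, and let $R_j$ have the corresponding rows $\langle b|$. Then $\mathbb ER_j^\dagger R_j=\mathbb 1$, and Eq. (A2) gives $\mathbb E\|R_j\|^3=O((\log d)^{3/2})$. By Eq. (12),

$$
\mathbb E_u\Lambda^{3/2}=d^{-N}\,\mathbb E\big\|(R_1\otimes\dots\otimes R_N)d^{N/2}\psi\big\|_{\ell_3}^3\le C_N(\log d)^{3N/2}.
$$

Since $u$ is a product distribution, Jensen's inequality gives

$$
I(a_1:\dots:a_N)\le D(p\|u)\le2\log\mathbb E_u\Lambda^{3/2}\le3N\log\log d+C_N .
$$

With Eq. (11), this proves the upper bound.

For the lower bound, let all parties except a chosen pair measure in the computational basis. The conditional states are normalized $d\times d$ slices of $g$. With probability $1-o(1)$, all these polynomially many slices have operator norm at most $3\sqrt d$ and squared Hilbert–Schmidt norm at least $d^2/2$. Their Schmidt probabilities are then at most $18/d$.

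Let $\ell=\lfloor\log(d/\log d)\rfloor$. Sort the Schmidt probabilities, pad them with zeros, and average them within consecutive blocks of length $2^\ell$. By telescoping, this changes them by at most $18\cdot2^\ell/d$ in $\ell_1$ distance. It therefore moves the state by at most $\eta=(18\cdot2^\ell/d)^{1/2}=o(1)$ in trace distance. Up to local isometries, the new state contains $\Phi_\ell$ as a tensor factor. This is an $(\ell,\eta)$-localization, and Corollary 1 applies. ∎

## VIII. Conclusion

For pure $N$-partite states and i.i.d. attacks, the worst-case ratio between the device-dependent and the regularized device-independent conference key is exactly $N-1$. This gap is not inherited from any bipartite cut. It arises because a box accepts one input per use, and our upper bound does not apply to devices that keep a quantum system between several inputs.

Three questions remain open. Without regularization, Theorem 2 shows that the worst-case ratio is at least $N-1$, but we do not know its value. We also do not know whether the separation in Theorem 4 survives joint measurements on many copies. Finally, our examples use random bases in large dimension, and it would be interesting to find a gap for a pure state of three qubits.

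## Appendix A: Continuity and concentration statements

If $\frac12\|\rho_{AB}-\sigma_{AB}\|_1\le\delta\le1$, then [19]

$$
|S(A|B)_\rho-S(A|B)_\sigma|\le2\delta\log\dim A+(1+\delta)\log(1+\delta)-\delta\log\delta. \tag{A1}
$$

Let $0\le X_j\le\mathbb 1$ be independent random $r\times r$ matrices, and let $\mu=\|\sum_j\mathbb EX_j\|$. For $x\ge\mu$, the matrix Chernoff bound [20] gives

$$
\Pr\Big[\Big\|\sum_jX_j\Big\|\ge x\Big]\le r\,(e\mu/x)^x. \tag{A2}
$$

Let $f$ be 1-Lipschitz in the Euclidean metric. For a standard complex Gaussian argument, $\Pr[f>\mathbb Ef+x]\le e^{-x^2}$. For any number of independent uniform unit vectors in $\mathbb C^d$, the bound is $e^{-cdx^2}$ with a universal $c>0$ [21].

## Appendix B: Choice of the bases

*Proof of Lemma 3.* Choose the $U_t$ independently from the Haar measure.

Part (a) is a standard Dvoretzky-type estimate [22]. Put $r=2+2\gamma\le3$ and define the norm $\|b\|_*=(\sum_z|\langle b|\phi_z\rangle|^r)^{1/r}$. For a fixed unit vector $b$, the vectors $U_t^\dagger b$ are independent and uniform, and $\|b\|_*$ is a 1-Lipschitz function of them. Each coordinate has fourth absolute moment at most $2/d^2$, so

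$$
\mathbb E\|b\|_*^r\le qd\,(2/d^2)^{r/4}\le4 .
$$

The unit sphere has a $\frac12$-net of size at most $5^{2d}$. By concentration, with probability $1-o(1)$ the norm is at most a universal constant $C\ge1$ on the net, and hence at most $2C$ on the sphere. The left side of (a) equals $(d^\gamma/q)\|b\|_*^r\le(2C)^3$.

For (b), the $\Pi_t$ are independent projectors with mean $2P_{\rm sym}/(d+1)$, where $P_{\rm sym}$ projects onto the symmetric subspace. Apply Eq. (A2) in dimension $d^2$, with $x=5$ and $\mu=2q/(d+1)=O(d^{-1/2})$. The failure probability is $O(d^{-1/2})$.

For (c), the same mean gives $\mathbb E\operatorname{Tr}\Pi_t\Pi_{t'}=2d/(d+1)\le2$ for $t\ne t'$. By Markov's inequality, (c) holds with probability at least $3/4$. For large $d$, all three properties therefore hold together with positive probability. ∎

## References

[1] J. Ribeiro, G. Murta, and S. Wehner, arXiv:1708.00798v2.

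[2] M. Christandl, R. Ferrara, and K. Horodecki, Phys. Rev. Lett. **126**, 160501 (2021).

[3] A. Coladangelo, K. T. Goh, and V. Scarani, Nat. Commun. **8**, 15485 (2017).

[4] K. Horodecki, M. Winczewski, and S. Das, Phys. Rev. A **105**, 022604 (2022). Statement numbers refer to the revised version of arXiv:2111.02467.

[5] F. Salek and A. Winter, "New protocols for conference key and multipartite entanglement distillation," arXiv:2308.01134.

[6] H. Sun, "The capacity of conference key agreement over GHZ networks," arXiv:2611.32886.

[7] J. A. Smolin, F. Verstraete, and A. Winter, Phys. Rev. A **72**, 052317 (2005).

[8] M. Horodecki, J. Oppenheim, and A. Winter, Commun. Math. Phys. **269**, 107 (2007).

[9] J. Barrett, L. Hardy, and A. Kent, Phys. Rev. Lett. **95**, 010503 (2005); J. Barrett, A. Kent, and S. Pironio, Phys. Rev. Lett. **97**, 170409 (2006).

[10] L. Wooltorton, P. Brown, and R. Colbeck, arXiv:2503.21290.

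[11] N. J. Cerf, S. Massar, and S. Schneider, Phys. Rev. A **66**, 042309 (2002).

[12] D. P. DiVincenzo, M. Horodecki, D. W. Leung, J. A. Smolin, and B. M. Terhal, Phys. Rev. Lett. **92**, 067902 (2004); P. Hayden, D. Leung, P. W. Shor, and A. Winter, Commun. Math. Phys. **250**, 371 (2004).

[13] D. Gross, S. T. Flammia, and J. Eisert, Phys. Rev. Lett. **102**, 190501 (2009).

[14] I. Devetak and A. Winter, Proc. R. Soc. A **461**, 207 (2005); K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, Phys. Rev. Lett. **94**, 160502 (2005).

[15] M. Tomamichel, R. Colbeck, and R. Renner, IEEE Trans. Inf. Theory **55**, 5840 (2009); F. Furrer, J. Åberg, and R. Renner, Commun. Math. Phys. **306**, 165 (2011).

[16] C. H. Bennett, H. J. Bernstein, S. Popescu, and B. Schumacher, Phys. Rev. A **53**, 2046 (1996).

[17] M. Hayashi and H. Nagaoka, IEEE Trans. Inf. Theory **49**, 1753 (2003).

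[18] G. Aubrun and C. Lancien, Positivity **20**, 1 (2016).

[19] A. Winter, Commun. Math. Phys. **347**, 291 (2016).

[20] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[21] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

[22] T. Figiel, J. Lindenstrauss, and V. D. Milman, Acta Math. **139**, 53 (1977).

*Note on Ref. [17].* The citation accompanying the tensorization step for Eq. (8) should be read as C. King, Quantum Inf. Comput. **3**, 186 (2003), on the multiplicativity of maximal $p$-norms of entanglement-breaking channels.
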